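# A Single Batch of Trajectories Attains the Best Covered Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory of neural proximal policy optimization assumes that the critic class contains the action-value function of every policy and that every iterate covers the optimal policy. It also draws fresh data at every iteration. We prove that, statistically, the first assumption and the trajectories of the initial policy are enough. From $n$ trajectories of an unknown stationary policy, our algorithm returns one stationary policy whose suboptimality against every policy $\pi$ is $\tilde O\bigl(C_\pi(1-\gamma)^{-3}\sqrt{\log|\mathcal F|/n}\bigr)$. Here $\mathcal F$ is an arbitrary critic class and $C_\pi$ is the $L^2$ norm of the density ratio of $\pi$ alone. The dependence on $C_\pi$, $\log|\mathcal F|$ and $n$ is optimal up to logarithms. We need no Bellman completeness, density-ratio model, policy class, or linear structure. The proof shows that a covered policy can be thinned, without losing coverage, until it departs from the data policy only at states where realizability forces a form of completeness.

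## 1 Introduction

Proximal policy optimization (PPO) and trust region policy optimization (TRPO) (Schulman et al., 2015, 2017) alternate between collecting data and updating the policy. Liu et al. (2019) proved that a neural variant converges to a globally optimal policy. Their guarantee has two main hypotheses. The first is *all-policy realizability*: the critic class contains $Q^\pi$ for every $\pi$. The second bounds the second moments of density ratios between the optimal policy and each iterate. This second hypothesis concerns the algorithm's own path, along which coverage can be lost (Huang et al., 2026).

One would like to ask for coverage from the initial policy only. It is then natural to ask whether any later data are needed. This is offline reinforcement learning with *single-policy coverage and realizability alone*. For general function classes, existing guarantees under single-policy coverage also assume Bellman completeness (Xie et al., 2021) or a class containing the density ratio (Zhan et al., 2022). If the data are isolated transitions, some further assumption is unavoidable (Foster et al., 2022). PPO, however, collects trajectories.

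Using them raises three questions. (i) Realizability does not imply closure under Bellman backups (Zanette et al., 2020). Can a covered policy be confined to states where closure holds, while staying covered? (ii) The learner knows neither these states nor any density ratio. How can it certify a guess without running a new policy? (iii) How can a certificate be turned into a policy at the rate $n^{-1/2}$, when the data policy is unknown?

**Contribution.** We answer all three questions. Theorem 4.6 shows that trajectory data, all-policy realizability and single-policy coverage suffice for any critic class. To our knowledge, no polynomial sample bound was known under these assumptions for general classes. Our rate matches a lower bound up to logarithms and horizon factors. It holds against all comparators at once, tolerates misspecification, and applies to neural networks of any depth.

For (i), we prove a closure property at states where the choice of action matters. Linear programming duality then shows that any policy can be thinned to act only at such states, with its interventions dominated by its original occupancy measure. For (ii), we represent a candidate by signed weights on the data and give a certificate that is sound even when the guessed states are wrong. For (iii), we run entropic mirror descent over critics, with a correction that neutralizes the negative part of the weights.

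The result is statistical. The algorithm enumerates the critic class and, unlike PPO, is not computationally efficient. We do not claim that its horizon dependence is optimal.

**More Related Work.** The closest work uses linear features. Weisz et al. (2023) discovered that a finite-horizon MDP with linear $Q^\pi$ becomes a linear MDP once states with nearly equal action values are skipped. Lemma 5.1 is a discounted, nonlinear counterpart of their admissible-realizability lemma. Tkachuk et al. (2024) used skipping to learn offline from trajectories when *every* policy is covered, and our enumeration of guesses for the skipped states follows them. Also for linear features, Zheng (2026) gives computationally efficient offline optimization, and *Safe to Switch* (2026) evaluates a covered target policy through policy replacement.

Single-policy coverage is well understood in tabular and linear MDPs (Rashidinejad et al., 2021; Jin et al., 2021). For general classes, realizability of $Q^*$ suffices under a much stronger coverage condition (Xie and Jiang, 2021), but not under partial coverage, even with completeness (Liu et al., 2026). Jia et al. (2024) show that trajectories do not make evaluation tractable when only the target's value function is realizable. Our weights are related to balancing weights (Athey et al., 2018) and minimax weight learning (Uehara et al., 2020). The extraction step builds on imitation by moment matching (Syed and Schapire, 2007; Moulin et al., 2025).

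## 2 Background

**Markov Decision Process.** Let $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ be a discounted MDP with initial distribution $\rho$, and put $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The sets $\mathcal S$ and $\mathcal A$ are finite, and no bound depends on $|\mathcal S|$. Values are normalized to $[0,1]$, so for a stationary policy $\pi$,
$$Q^\pi=(1-\gamma)r+\gamma PV^\pi,\qquad V^\pi(s)=Q^\pi(s,\pi),$$
where $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. Any policy $\pi$, possibly history dependent, has occupancy measure and value
$$\sigma_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),\qquad J(\pi)=\sigma_\pi(r).$$
We write $\sigma(f)=\sum_{s,a}\sigma(s,a)f(s,a)$, and regard functions of $s$ as functions of $(s,a)$. For $N\subseteq\mathcal S$, define
$$\operatorname{sp}f(s)=\max_af(s,a)-\min_af(s,a),\qquad R_Nf(s,a)=\mathbf 1\{s\in N\}\Bigl(\max_{a'}f(s,a')-f(s,a)\Bigr).$$

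**Trajectory Data.** The learner receives independent trajectories of a stationary policy $\pi_0$ started from $\rho$. It does not know $\pi_0$. Write $\sigma_0=\sigma_{\pi_0}$ and $Q_0=Q^{\pi_0}$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\sigma_0)$.

From each trajectory we keep one tuple $z=(x,y,x')$. Draw independent $T_1,T_2$ with $\mathbb P(T_i=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $x$ be the state-action pair at time $T_1$, and let $y$ be the reward at time $T_1+T_2$. Let $x'$ be the pair at time $T_1+T_2$ if $T_2\ge1$, and otherwise a symbol $\bot$ at which all functions vanish. Then $x\sim\sigma_0$, $\mathbb E[y\,|\,x]=Q_0(x)$, and
$$\bar Pg(x):=\mathbb E[g(x')\,|\,x]=(1-\gamma)\sum_{t\ge1}\gamma^t\,\mathbb E^{\pi_0}[g(s_t,a_t)\,|\,(s_0,a_0)=x].$$
A tuple uses at most $2H$ steps in expectation.

**Coverage.** For a set $E\subseteq\operatorname{supp}\sigma_0$, let
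$$C_\pi(E)=\max\bigl\{1,\ \|\mathbf 1_E\,\sigma_\pi/\sigma_0\|\bigr\}.$$
If $\sigma_\pi\ll\sigma_0$, let $C_\pi=\|\sigma_\pi/\sigma_0\|$. Then $C_\pi^2\le\|\sigma_\pi/\sigma_0\|_\infty$, the usual single-policy concentrability coefficient. The quantity $C_{\pi^*}$ is the discounted analogue of the coefficients of Liu et al. (2019) at iteration zero.

## 3 Single-Batch Policy Optimization

The algorithm splits $4n$ tuples into four parts of size $n$. We write $\hat{\mathbb E}_j$ for the average over part $j$. The letter $c$ denotes absolute constants that may change between lines, while $c_0,c_1,c_2$ are fixed absolute constants.

**Critic Class.** The inputs are a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$, a misspecification level $\zeta\ge0$, and $\delta\in(0,1)$. Set
$$L=\log(2|\mathcal F|/\delta)\log^3(4n|\mathcal A|),\qquad \omega=\sqrt{L/n}+\sqrt{8H\zeta}. \tag{3.1}$$
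We assume $\omega\le1$, since otherwise our guarantee is trivial. Each $e\in\mathcal F$ gives a guess
$$N_e=\{s:\operatorname{sp}e(s)\ge2\omega\}$$
for the states where actions matter. With clipping to $[-1,1]$, define the dictionary
$$\mathcal D=\mathcal F\cup(-\mathcal F)\cup\bigl\{\operatorname{clip}\bigl(4H\omega^{-1}(f-f')\bigr):f,f'\in\mathcal F\bigr\}.$$
It is symmetric, contains $0$, and has at most $3|\mathcal F|^2$ elements. Its convex hull is denoted by $\bar{\mathcal D}$.

**Weights and Certificate.** A weight is a function $u:\mathcal S\times\mathcal A\to\mathbb R$. It defines a signed measure
$$m_u(g)=\mathbb E[g(x)+Hu(x)g(x')]=\sigma_0(g)+H\langle u,\bar Pg\rangle.$$
Think of $u\sigma_0$ as an intervention that moves mass between actions. Then $m_u$ describes the states visited as a result. Note that $m_u(g)$ depends on $g$ only through $g(\cdot,\pi_0)$, and that
$$|m_u(g)|\le(1+H\|u\|)\|g\|_\infty. \tag{3.2}$$

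**Proposition 3.1.** For every weight $u$ and every $V:\mathcal S\to\mathbb R$,
$$m_u(V-\gamma PV)=(1-\gamma)\,\mathbb E_\rho[V]+\langle u,\gamma PV\rangle. \tag{3.3}$$
Consequently, every stationary $\pi$ satisfies
$$J(\pi)-J(\pi_0)=H\bigl(\langle u,Q_0\rangle+m_u(V^\pi-Q^\pi)-\langle u,Q^\pi\rangle\bigr). \tag{3.4}$$

*Proof.* Given in Appendix B. ∎

An actual intervention on $N$ cannot gain more, in any function $h$, than switching to the greedy action at every visit to $N$. We measure the failure of this property by $\Delta$, and define the certificate $\Gamma$:
$$\Delta(u,N)=\sup_{h\in\bar{\mathcal D}}\bigl\{\langle u,h\rangle-m_u(R_Nh)\bigr\}\ge0,\qquad \Gamma(u,N)=\langle u,Q_0\rangle-2H\Delta(u,N).$$

**Weight Estimation.** Fix $e\in\mathcal F$ and put $g_{e,h}=R_{N_e}h/2$, which takes values in $[0,1]$. Then
$$\Gamma(u,N_e)=\inf_{h\in\bar{\mathcal D}}\Bigl\{4H\sigma_0(g_{e,h})+\bigl\langle u,\;Q_0-2Hh+4H^2\bar Pg_{e,h}\bigr\rangle\Bigr\}. \tag{3.5}$$
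On part 1, compute the least-squares fits
$$q\in\arg\min_{\phi\in\mathcal D}\hat{\mathbb E}_1(\phi(x)-y)^2,\qquad \phi_{e,h}\in\arg\min_{\phi\in\mathcal D}\hat{\mathbb E}_1\bigl(\phi(x)-g_{e,h}(x')\bigr)^2.$$
Let $\Lambda=1+2H+4H^2$. Since $\mathcal D$ is symmetric, we may fix a probability vector $a_{e,h}$ on $\mathcal D$ with
$$q-2Hh+4H^2\phi_{e,h}=\Lambda\sum_{\phi\in\mathcal D}a_{e,h}(\phi)\,\phi.$$
For $v\in\mathbb R^{\mathcal D}$, define
$$\Psi_e(v)=\inf_{h\in\bar{\mathcal D}}\bigl\{4H\Lambda^{-1}\hat{\mathbb E}_1[g_{e,h}(x)]+a_{e,h}\cdot v\bigr\}.$$
This function is concave and coordinatewise nondecreasing, and $\Psi_e(v+t\mathbf 1)=\Psi_e(v)+t$. With the moment vector $M(u)=(\langle u,\phi\rangle)_{\phi\in\mathcal D}$, the plug-in version of (3.5) is $\Lambda\Psi_e(M(u))$.

We optimize it by one pass through the points $x_1,\dots,x_n$ of part 2. Given a scale $B\ge1$, let $\lambda=\omega/B$ and let $p_1$ be uniform on $\mathcal D$. For $t=1,\dots,n$, set
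$$\begin{gathered}
u_t=\lambda^{-1}\sum_\phi p_t(\phi)\phi,\qquad v_t\in\arg\max_{v\in[-B,B]^{\mathcal D}}\{\Psi_e(v)-p_t\cdot v\},\\
p_{t+1}(\phi)\propto p_t(\phi)\exp\Bigl\{-\tfrac{\lambda}{16}\bigl(u_t(x_t)\phi(x_t)-v_t(\phi)\bigr)\Bigr\}.
\end{gathered}\tag{3.6}$$
The output is $u_{e,B}=n^{-1}\sum_tu_t$. It satisfies $\|u_{e,B}\|_\infty\le B/\omega$.

**Policy Extraction.** Given $u$, $N$ and a scale $b\ge1$, make one pass through part 4. Let $p_1$ now be uniform on $\mathcal F$. At step $t$, let $h_t=\sum_fp_t(f)f$ and let $\pi_t$ be greedy for $h_t$. With $0/0=0$, put
$$\psi_t=\frac{R_{\mathcal S\setminus N}h_t}{\sum_fp_t(f)\operatorname{sp}f}\in[0,1],\qquad k_{t,f}(s,a)=f(s,\pi_t)-f(s,a)-\operatorname{sp}f(s)\,\psi_t(s,a).$$
Update
$$\xi_t(f)=k_{t,f}(x_t)+Hu(x_t)k_{t,f}(x_t')-u(x_t)f(x_t),\qquad p_{t+1}(f)\propto p_t(f)\exp\Bigl\{-\frac{\omega\,\xi_t(f)}{5Hb}\Bigr\}. \tag{3.7}$$
The output is the stationary policy $\hat\pi(\cdot|s)=n^{-1}\sum_{t=1}^n\pi_t(\cdot|s)$.

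**Algorithm 1 (Single-Batch Policy Optimization).**

1. On part 1, form $\Psi_e$ for every $e\in\mathcal F$.
2. On part 2, compute $u_{e,B}$ by (3.6) for every $e\in\mathcal F$ and every power of two $B\in[1,2/\omega]$.
3. On part 3, compute $b_{e,B}=B+(\hat{\mathbb E}_3u_{e,B}(x)^2)^{1/2}$. Choose $(e,B)$ to maximize the score $\hat\Gamma(u_{e,B},N_e)-c_0H^2\omega\,b_{e,B}$, where
$$\hat\Gamma(u,N)=\hat{\mathbb E}_3[u(x)y]-2H\sup_{h\in\bar{\mathcal D}}\hat{\mathbb E}_3\bigl[u(x)h(x)-R_Nh(x)-Hu(x)R_Nh(x')\bigr].$$
4. On part 4, run (3.7) with the chosen $(u_{e,B},N_e,b_{e,B})$ and return $\hat\pi$.

Here $c_0=c_1+c_2$, with the constants of Lemmas 4.4 and 4.5.

## 4 Main Results

We make one assumption on the critic class.

**Assumption 4.1 (Action-Value Function Class).** For every stationary, possibly randomized, policy $\pi$, some $f\in\mathcal F$ satisfies $\|f-Q^\pi\|_\infty\le\zeta$.

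An infinite class that contains every $Q^\pi$ is handled by taking $\mathcal F$ to be a $\zeta$-net. The assumption is in force from now on. Call $e\in\mathcal F$ *genuine* if it is within $\zeta$ of some $Q^\pi$. The learner does not know which critics are genuine.

### 4.1 Errors of Weight Estimation and Selection

The regressions in step 1 are accurate for genuine critics. For other critics they may be badly misspecified.

**Lemma 4.2 (Regression Error).** With probability at least $1-\delta/4$, for every genuine $e$ and every weight $u$,
$$|\Lambda\Psi_e(M(u))-\Gamma(u,N_e)|\le cH^2\omega(1+\|u\|).$$

Step 2 competes with all weights of bounded norm, however complicated they are. This is why no density-ratio class is needed.

**Lemma 4.3 (Optimization Error).** With probability at least $1-\delta/4$, for every $(e,B)$ and every weight $u^\circ$ with $\|u^\circ\|\le B$,
$$\Psi_e(M(u_{e,B}))\ge\Psi_e(M(u^\circ))+\frac{\omega}{4B}\|u_{e,B}\|^2-c\omega B.$$

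Step 3 uses no regression, so it is accurate for every guess.

**Lemma 4.4 (Validation Error).** With probability at least $1-\delta/4$, for every $(e,B)$, writing $u=u_{e,B}$ and $b=b_{e,B}$,
$$c_1^{-1}(B+\|u\|)\le b\le c_1(B+\|u\|),\qquad |\hat\Gamma(u,N_e)-\Gamma(u,N_e)|\le c_1H^2\omega b.$$

*Proof of Lemmas 4.2–4.4.* Given in Appendix C. ∎

### 4.2 Error Propagation

The certificate bounds the improvement of the extracted policy from below. The set $N$ in the next lemma is arbitrary, and $\hat\pi$ is not assumed to be covered.

**Lemma 4.5 (Soundness).** Let $(u,N,b)$ be independent of part 4, with $b\ge1$, $\|u\|\le c_1b$ and $\|u\|_\infty\le b/\omega$. With probability at least $1-\delta/4$, the output of (3.7) satisfies
$$J(\hat\pi)-J(\pi_0)\ge H\bigl(\Gamma(u,N)-c_2H^2\omega b\bigr).$$

*Proof.* Given in Appendix D. ∎

### 4.3 Global Optimality from a Single Batch

**Theorem 4.6 (Best Covered Policy).** Under Assumption 4.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
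$$J(\pi)-J(\hat\pi)\le cH^3C_\pi(E)\Bigl(\sqrt{L/n}+\sqrt{H\zeta}\Bigr)+H\sigma_\pi(E^c)$$
simultaneously for all policies $\pi$ and all $E\subseteq\operatorname{supp}\sigma_0$. In particular, for every $\pi$ with $\sigma_\pi\ll\sigma_0$,
$$J(\pi)-J(\hat\pi)\le\frac{c\,C_\pi}{(1-\gamma)^3}\left(\sqrt{\frac{\log(2|\mathcal F|/\delta)\log^3(4n|\mathcal A|)}{n}}+\sqrt{\frac{\zeta}{1-\gamma}}\right).$$

*Proof.* Given in Section 5. ∎

The algorithm is not told any coverage coefficient. Taking $\pi=\pi^*$ gives global optimality whenever the initial policy covers one optimal policy. Taking $\pi=\pi_0$, for which $C_\pi=1$, shows that the output is never much worse than the data policy.

The theorem contains the episodic case. Given layers $j=0,\dots,H-1$ with $H\ge2$, set $\gamma=1-1/H$, multiply the rewards of layer $j$ by $\gamma^{H-1-j}$, and append an absorbing state. Action values are rescaled by known factors, and total reward is rescaled by $\gamma^{H-1}/H\ge1/(3H)$.

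A standard testing argument shows that the rate cannot be improved for fixed $\gamma$, apart from logarithms.

**Proposition 4.7 (Lower Bound).** Let $C^2\ge2$ and $d,n\ge1$. There are a class with $|\mathcal F|=2^d$ and a family of instances, each with $\zeta=0$ and $C_{\pi^*}\le C$, such that every algorithm using $n$ trajectories has, on some instance,
$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge\frac{\gamma}{32}\min\bigl\{1,\,C\sqrt{d/n}\bigr\}.$$

For neural critics, Theorem 4.6 gives the following sample sizes.

**Corollary 4.8 (Neural Critics).** Let state-action pairs lie in the unit ball of $\mathbb R^d$, and suppose $C_{\pi^*}\le C$. The following numbers of trajectories of $\pi_0$ suffice to find an $\epsilon$-optimal policy with probability $1-\delta$.

(a) $\tilde O(p\ell H^6C^2/\epsilon^2)$, if every $Q^\pi$ is represented by a fixed ReLU architecture with depth $\ell$ and $p$ parameters in $[-R,R]$.

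(b) $\tilde O(R^2dH^{20}C^6/\epsilon^6)$, if every $Q^\pi$ lies in the class $\mathcal F_{R,m}$ of Liu et al. (2019), which consists of linearized two-layer networks of width $m$ and radius $R$.

Here $R\ge1$, and $\tilde O$ hides logarithms of all parameters, including the width.

*Proof of Proposition 4.7 and Corollary 4.8.* Given in Appendix E. ∎

## 5 Proof of Global Optimality

The proof rests on three structural lemmas. The first says that a reward supported where actions matter has a realizable value under every policy.

**Lemma 5.1 (Closure).** Let $\pi,\bar\pi$ be stationary, and let $g:\mathcal S\to[-1,1]$ vanish wherever $\operatorname{sp}Q^{\bar\pi}<\omega$. Let $W$ and $U$ solve $W=g+U(\cdot,\pi)$ and $U=\gamma PW$. Then there are stationary policies $\pi',\pi''$ with
$$U/H=4H\omega^{-1}\bigl(Q^{\pi'}-Q^{\pi''}\bigr).$$
Hence $U/H$ is within $\omega$ of an element of $\mathcal D$ in the supremum norm.

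This suggests making the comparator follow $\pi_0$ wherever actions matter little. Doing so directly changes the states it visits and may destroy its coverage. The second lemma avoids this by capping the new interventions at the old occupancy measure.

**Lemma 5.2 (Thinning).** For every policy $\pi$, set $E\subseteq\operatorname{supp}\sigma_0$ and $\tau>0$, there are a weight $u^\circ$ and a stationary policy $\bar\pi$ such that:

(a) $\|u^\circ\|\le C_\pi(E)$;

(b) $H\langle u^\circ,Q_0\rangle\ge J(\pi)-J(\pi_0)-H\sigma_\pi(E^c)-H\tau$;

(c) $\Delta(u^\circ,N)=0$ for every $N\supseteq\{s:\operatorname{sp}Q^{\bar\pi}(s)\ge\tau\}$.

The estimated measure $m_u$ is signed, and the certificate examines it only on $N$. The third lemma shows that a small violation on $N$ makes $m_u$ nearly nonnegative wherever actions truly matter, even outside $N$. It is the main step in Lemma 4.5.

**Lemma 5.3 (Positivity).** Let $u$ and $N$ be arbitrary and let $\bar\pi$ be stationary. If $0\le g(s,a)\le\operatorname{sp}Q^{\bar\pi}(s)$ everywhere, then
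$$m_u(g)\ge-H\Delta(u,N)-cH^2\omega(1+\|u\|).$$

*Proof of Lemmas 5.1–5.3.* Given in Appendix F. ∎

*Proof of Theorem 4.6.* On the event of Lemma 4.4, the selected triple meets the conditions of Lemma 4.5. Hence Lemmas 4.2–4.5 hold together with probability at least $1-\delta$. Work on this event, and let $S$ be the largest score in step 3. Since $c_0=c_1+c_2$, Lemmas 4.4 and 4.5 give
$$J(\hat\pi)-J(\pi_0)\ge HS. \tag{5.1}$$

Fix $\pi$ and $E$. The claim is trivial if $C_\pi(E)>1/\omega$. Otherwise the grid contains $B$ with $C_\pi(E)\le B\le2C_\pi(E)$. Take $u^\circ$ and $\bar\pi$ from Lemma 5.2 with $\tau=4\omega$, and take $e\in\mathcal F$ within $\zeta$ of $Q^{\bar\pi}$.

This $e$ is genuine. Since $\zeta\le\omega/8$, the set $N_e$ contains $\{\operatorname{sp}Q^{\bar\pi}\ge4\omega\}$. Therefore
$$H\,\Gamma(u^\circ,N_e)\ge J(\pi)-J(\pi_0)-H\sigma_\pi(E^c)-4H\omega. \tag{5.2}$$

Let $u=u_{e,B}$, and recall that $4H^2\le\Lambda\le7H^2$. Applying Lemmas 4.4, 4.2, 4.3 and 4.2 in turn,
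$$\begin{aligned}
S&\ge\Gamma(u,N_e)-cH^2\omega(B+\|u\|)\\
&\ge\Lambda\Psi_e(M(u))-cH^2\omega(B+\|u\|)\\
&\ge\Lambda\Psi_e(M(u^\circ))+H^2\omega\bigl(\|u\|^2/B-c\|u\|-cB\bigr)\\
&\ge\Gamma(u^\circ,N_e)-cH^2\omega B.
\end{aligned}$$
The last step also uses $t^2/B-ct\ge-c^2B/4$. Combining this with (5.1) and (5.2) gives
$$J(\pi)-J(\hat\pi)\le cH^3\omega\,C_\pi(E)+H\sigma_\pi(E^c).$$
Substituting (3.1) finishes the proof. ∎

## Appendix A: Supplementary Lemmas

Both lemmas below use standard arguments. They are invoked $O(n|\mathcal F|^5)$ times in total. We therefore set $\delta'=\delta/(cn|\mathcal F|^5)$, with $c$ large enough that the union bound in each of Lemmas 4.2–4.5 costs at most $\delta/4$. Then $\log(|\mathcal D|/\delta')\le cL\le cn\omega^2$.

**Lemma A.1 (Exponential Weights).** Let $I$ be finite, and let $\xi_t\in\mathbb R^I$ be adapted with $\eta\|\xi_t\|_\infty\le1$. Let $\bar\xi_t$ be its conditional mean given the past. Let $K_t$ be a predictable upper bound on the conditional second moment of every coordinate. Put $p_t(i)\propto\exp\{-\eta\sum_{j<t}\xi_j(i)\}$. With probability at least $1-2\delta'$, for all $i\in I$,
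$$\frac1n\sum_{t=1}^n\bar\xi_t(i)\ge\frac1n\sum_{t=1}^n\bigl(p_t\cdot\bar\xi_t-2\eta K_t\bigr)-\frac{2\log(|I|/\delta')}{\eta n}.$$

*Proof.* Let $Z_t=\sum_i\exp\{-\eta\sum_{j\le t}\xi_j(i)\}$. Since $\exp(w)\le1+w+w^2$ for $|w|\le1$, the processes
$$Z_t\exp\Bigl\{\sum_{j\le t}(\eta\,p_j\cdot\bar\xi_j-\eta^2K_j)\Bigr\}\quad\text{and}\quad\sum_i\exp\Bigl\{\sum_{j\le t}\bigl(\eta\xi_j(i)-\eta\bar\xi_j(i)-\eta^2K_j\bigr)\Bigr\}$$
are supermartingales started at $|I|$. By Markov's inequality, both are at most $|I|/\delta'$ at time $n$, with probability at least $1-2\delta'$. Keep the $i$-th term of each, multiply, and take logarithms. ∎

**Lemma A.2 (Uniform Deviation).** Fix $N$, a function $w$ of the tuple $z$, and $\tilde x\in\{x,x'\}$. Write $\|w\|=(\mathbb Ew^2)^{1/2}$, and let $\hat{\mathbb E}$ average $n$ independent tuples. With probability at least $1-2\delta'$,
$$|(\hat{\mathbb E}-\mathbb E)w|+\sup_{h\in\bar{\mathcal D}}\bigl|(\hat{\mathbb E}-\mathbb E)[w\,R_Nh(\tilde x)]\bigr|\le c\bigl(\omega\|w\|+\omega^2\|w\|_\infty\bigr).$$

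*Proof.* Bernstein's inequality bounds the first term. Call the second term $Z$.

Condition on the sample. Let $|\cdot|_\infty$ be the maximum norm over the at most $n|\mathcal A|$ pairs whose state occurs in some $\tilde x_i$. Given $h\in\bar{\mathcal D}$, sample elements of $\mathcal D$ from a mixture representing $h$. By Hoeffding's inequality and a union bound, some average of $\lceil2\alpha^{-2}\log(4n|\mathcal A|)\rceil$ of them is within $\alpha$ of $h$ in $|\cdot|_\infty$. This is Maurey's argument. It bounds the metric entropy of $\bar{\mathcal D}$ at scale $\alpha\le2$ by $c\alpha^{-2}\log|\mathcal D|\log(4n|\mathcal A|)$.

The map $h\mapsto w\,R_Nh(\tilde x)$ is Lipschitz from $|\cdot|_\infty$ to the empirical $L^2$ norm, with constant $2(\hat{\mathbb E}w^2)^{1/2}$. Symmetrization and Dudley's entropy integral, truncated at $\alpha=n^{-1/2}$, give
$$\mathbb EZ\le c\|w\|\,n^{-1/2}\Bigl(1+\sqrt{\log|\mathcal D|\log(4n|\mathcal A|)}\,\log(4n)\Bigr)\le c\omega\|w\|.$$
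The functions in the supremum have variance at most $4\|w\|^2$ and magnitude at most $2\|w\|_\infty$. Bousquet's inequality (Boucheron et al., 2013, Chapter 12) therefore gives, with probability at least $1-\delta'$,
$$Z\le2\,\mathbb EZ+c\|w\|\sqrt{\log(1/\delta')/n}+c\|w\|_\infty\log(1/\delta')/n.\qquad∎$$

## Appendix B: Proof of Proposition 3.1

Let $k=V-\gamma PV$. From any initial pair $(s,a)$, telescoping gives $\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi_0}[k(s_t,a_t)]=V(s)$. Hence $\sigma_0(k)=(1-\gamma)\mathbb E_\rho[V]$ and $H\bar Pk=V-k=\gamma PV$. This is (3.3).

Now take $V=V^\pi-V^{\pi_0}$, so that $\gamma PV=Q^\pi-Q_0$. Then $k=(V^\pi-Q^\pi)-(V^{\pi_0}-Q_0)$. The second bracket has mean zero under $\pi_0$ at every state, so $m_u$ vanishes on it. Rearranging (3.3) gives (3.4). ∎

## Appendix C: Proofs for Section 4.1

*Proof of Lemma 4.2.* Let $e$ be within $\zeta$ of $Q^{\bar\pi}$. On $N_e$ we have $\operatorname{sp}Q^{\bar\pi}\ge2\omega-2\zeta\ge\omega$. Apply Lemma 5.1 with $\pi=\pi_0$ and $g=g_{e,h}(\cdot,\pi_0)$, for which $U/H=\bar Pg_{e,h}$. It gives $\phi^*\in\mathcal D$ with $\|\phi^*-\bar Pg_{e,h}\|_\infty\le\omega$.

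Write $Y=g_{e,h}(x')$. For $\phi\in\mathcal D$ and $w=\phi-\phi^*$,
$$(\phi-Y)^2-(\phi^*-Y)^2=w(\phi+\phi^*)-2wY.$$
The mean of this expression is at least $\|w\|^2-2\omega\|w\|$. Apply Lemma A.2 to both terms, for all $e\in\mathcal F$ and all pairs in $\mathcal D$. Uniformly in $h$, the empirical mean then differs from the mean by at most $c(\omega\|w\|+\omega^2)$.

For $\phi=\phi_{e,h}$ the empirical mean is nonpositive. Thus $\|w\|^2\le c\omega\|w\|+c\omega^2$, which yields $\|\phi_{e,h}-\bar Pg_{e,h}\|\le c\omega$. The same argument with $Y=y$ gives $\|q-Q_0\|\le c\omega$, because $Q_0$ is within $\zeta$ of $\mathcal F$. Lemma A.2 with $w=1$ gives $|\hat{\mathbb E}_1g_{e,h}(x)-\sigma_0(g_{e,h})|\le c\omega$.

Insert these three bounds into (3.5) and apply the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.3.* Condition on part 1 and fix $(e,B)$. Apply Lemma A.1 with
$$\xi_t(\phi)=u_t(x_t)\phi(x_t)-v_t(\phi),\qquad\eta=\lambda/16,\qquad K_t=2\|u_t\|^2+2B^2.$$
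This is allowed because $\eta|\xi_t(\phi)|\le(1+\omega)/16$. We have $\bar\xi_t=M(u_t)-v_t$. For every weight $u$, we also have $p_t\cdot M(u)=\lambda\langle u_t,u\rangle$. Hence, in every coordinate,
$$M(u_{e,B})\ge\frac1n\sum_tv_t+\Bigl[\frac1n\sum_t\Bigl(\frac{3\lambda}4\|u_t\|^2-p_t\cdot v_t\Bigr)-c\omega B\Bigr]\mathbf 1.$$
This event does not involve $u^\circ$. Monotonicity, the translation property and concavity of $\Psi_e$ give
$$\Psi_e(M(u_{e,B}))\ge\frac1n\sum_t\Bigl(\Psi_e(v_t)-p_t\cdot v_t+\frac{3\lambda}4\|u_t\|^2\Bigr)-c\omega B.$$
If $\|u^\circ\|\le B$, then $M(u^\circ)\in[-B,B]^{\mathcal D}$. The choice of $v_t$ therefore implies
$$\Psi_e(v_t)-p_t\cdot v_t\ge\Psi_e(M(u^\circ))-\lambda\langle u_t,u^\circ\rangle\ge\Psi_e(M(u^\circ))-\frac\lambda2\|u_t\|^2-\frac{\omega B}2.$$
Combine the last two displays and use $n^{-1}\sum_t\|u_t\|^2\ge\|u_{e,B}\|^2$. ∎

*Proof of Lemma 4.4.* Condition on parts 1 and 2, and recall that $\|u\|_\infty\le B/\omega$. Lemma A.2 with $w=u(x)^2$ gives
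$$\bigl|\hat{\mathbb E}_3u(x)^2-\|u\|^2\bigr|\le c(B\|u\|+B^2)\le\|u\|^2/2+cB^2.$$
This proves the bounds on $b$.

Next apply the first term of Lemma A.2 to $u(x)y$ and to each $u(x)\phi(x)$, $\phi\in\mathcal D$. By linearity, the latter bounds extend to all $h\in\bar{\mathcal D}$. Apply the second term to $(w,\tilde x)=(1,x)$ and to $(w,\tilde x)=(u(x),x')$. Each deviation is at most $c\omega(\|u\|+B)\le c\omega b$, and each enters $\hat\Gamma$ with a coefficient at most $2H^2$. ∎

## Appendix D: Proof for Section 4.2

*Proof of Lemma 4.5.* Write $\Delta=\Delta(u,N)$. The function $\psi_t$ was chosen so that, pointwise,
$$\sum_fp_t(f)k_{t,f}=R_{\mathcal S}h_t-R_{\mathcal S\setminus N}h_t=R_Nh_t.$$
The losses in (3.7) have conditional means $\bar\xi_t(f)=m_u(k_{t,f})-\langle u,f\rangle$. Since $h_t\in\bar{\mathcal D}$,
$$p_t\cdot\bar\xi_t=m_u(R_Nh_t)-\langle u,h_t\rangle\ge-\Delta.$$

We have $|k_{t,f}|\le2$. So $|\xi_t(f)|\le2+3H|u(x_t)|\le5Hb/\omega$, and the conditional second moment is at most $cH^2b^2$. Let $\bar\psi=n^{-1}\sum_t\psi_t\in[0,1]$. Lemma A.1 with $\eta=\omega/(5Hb)$ gives, for all $f\in\mathcal F$ at once,
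$$m_u\bigl(f(\cdot,\hat\pi)-f\bigr)-\langle u,f\rangle\ge m_u(\bar\psi\operatorname{sp}f)-\Delta-cH\omega b.$$

Choose $f$ within $\zeta$ of $Q^{\hat\pi}$. By (3.2), replacing $f$ with $Q^{\hat\pi}$ changes each side by at most $c\zeta(1+H\|u\|)\le cH\omega b$. Lemma 5.3 applies to $g=\bar\psi\operatorname{sp}Q^{\hat\pi}$, and so
$$m_u(V^{\hat\pi}-Q^{\hat\pi})-\langle u,Q^{\hat\pi}\rangle\ge-(H+1)\Delta-cH^2\omega b.$$
Substitute this into (3.4) and use $(H+1)\Delta\le2H\Delta$. ∎

## Appendix E: Proofs for Section 4.3

*Proof of Proposition 4.7.* Take $d$ equally likely initial states and two absorbing states, with rewards $1$ and $0$. Put $\alpha=\frac18\min\{1,C\sqrt{d/n}\}$ and fix $\theta\in\{\pm1\}^d$. From initial state $i$, action 1 leads to the rewarding state with probability $1/2$, and action 2 does so with probability $1/2+\theta_i\alpha$. Otherwise the process enters the other absorbing state. Let $\pi_0$ play action 2 with probability $C^{-2}$.

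For each $\theta$, all policies have the same action-value function, so $2^d$ functions suffice. Choose the optimal policy that follows $\pi_0$ in the absorbing states. Its density ratio is at most $C^2$ everywhere, so $C_{\pi^*}\le C$.

Flipping one coordinate of $\theta$ changes the law of the data by at most $16n\alpha^2/(dC^2)\le1/4$ in KL divergence, and hence by at most $1/2$ in total variation. Under a uniform $\theta$, the output therefore takes the wrong action at each initial state with probability at least $1/4$. A wrong action costs $\gamma\alpha$. ∎

*Proof of Corollary 4.8.* Let $\mathcal F$ be a $\zeta$-net of the class, clipped to $[0,1]$, with $\zeta=\epsilon^2/(cH^7C^2)$. By Theorem 4.6, $n=\tilde O(H^6C^2\log(2|\mathcal F|)/\epsilon^2)$ suffices.

(a) The output is $\ell(2pR)^\ell$-Lipschitz in the parameters for the maximum norm. A parameter grid gives $\log|\mathcal F|=O(p\ell\log(2pR/\zeta))$.

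(b) The class is a translate of $\{x\mapsto\theta^\top\chi(x):\|\theta\|_2\le R\}$, where
$$\chi(x)=m^{-1/2}\bigl(\pm\mathbf 1\{w_i^\top x>0\}\,x\bigr)_{i\le m}$$
for fixed signs and fixed vectors $w_i$. The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, in any seminorm, the Euclidean ball of radius $R$ has metric entropy at scale $\zeta$ at most $c(R\,\mathbb E\|G\|/\zeta)^2$, where $G$ is standard Gaussian.

Take the seminorm $\sup_x|\theta^\top\chi(x)|$. There are at most $(m+1)^d$ activation patterns. For each pattern, the supremum at $\theta=G$ is bounded by the norm of a centered Gaussian vector in $\mathbb R^d$ with covariance at most the identity. Thus $\mathbb E\|G\|\le\sqrt d+\sqrt{2d\log(m+1)}$, and $\log|\mathcal F|=O(R^2d\log(m+1)/\zeta^2)$. ∎

## Appendix F: Proofs for Section 5

We use an elementary description of value functions, related to the value polytope of Dadashi et al. (2019):

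> **(V)** If $Q=(1-\gamma)r+\gamma PV$ and $\min_aQ(s,a)\le V(s)\le\max_aQ(s,a)$ for all $s$, then $Q=Q^\pi$ for some stationary $\pi$.

Indeed, choose $\pi$ with $Q(s,\pi)=V(s)$ and use uniqueness for its Bellman equation.

*Proof of Lemma 5.1.* We have $|W|,|U|\le H$. Put $\kappa=\omega/(4H^2)$ and $\theta(s,a)=\kappa(U(s,a)-W(s))$. Then
$$|\theta|\le\varepsilon:=\omega/(2H),\qquad\theta(s,\pi)=-\kappa g(s).$$
For a function $Q$, define the intervals
$$I_s(Q)=\bigl[\min_aQ(s,a),\,\max_aQ(s,a)\bigr],\qquad I_s'(Q)=I_s(Q+\theta).$$
Let $\Phi_s(Q)$ be the projection of $Q(s,\bar\pi)$ onto $I_s'(Q)$. It is the median of three functions that are $1$-Lipschitz in the supremum norm, so it is $1$-Lipschitz. By contraction, the equations
$$V(s)=\Phi_s(Q),\qquad Q=(1-\gamma)r+\gamma PV$$
have a solution $(V,Q)$.

Since $(Q+\theta)(s,\bar\pi)\in I_s'(Q)$, we have $|V(s)-Q(s,\bar\pi)|\le\varepsilon$. It follows that $\|V-V^{\bar\pi}\|_\infty\le H\varepsilon$, and so $\|Q-Q^{\bar\pi}\|_\infty\le\gamma\omega/2$.

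We claim that $I_s(Q)$ meets $I_s'(Q)$ at every state.

- If $g(s)=0$, both intervals contain $Q(s,\pi)$.
- If $g(s)\ne0$, then $I_s(Q)$ has length at least $\omega-\gamma\omega=2\varepsilon$. The endpoints of $I_s'(Q)$ are within $\varepsilon$ of those of $I_s(Q)$, so the intervals meet.

Projecting a point of one interval onto an interval that meets it gives a point of the intersection. Hence $V(s)\in I_s(Q)\cap I_s'(Q)$.

By (V), the first inclusion gives $Q=Q^{\pi''}$ for some $\pi''$. The second inclusion says that $V(s)+\kappa W(s)\in I_s(Q+\kappa U)$. Since $Q+\kappa U=(1-\gamma)r+\gamma P(V+\kappa W)$, (V) also gives $Q+\kappa U=Q^{\pi'}$ for some $\pi'$. This proves the identity.

Replacing $Q^{\pi'}$ and $Q^{\pi''}$ by their approximations in $\mathcal F$ costs at most $8H\zeta/\omega\le\omega$. Clipping does not increase the error, because $|U/H|\le1$. ∎

*Proof of Lemma 5.2.* Augment the MDP with an action "defer", which draws its action from $\pi_0$. An occupancy measure of the augmented MDP consists of masses $\alpha(s,a)\ge0$ on ordinary actions and $\beta(s)\ge0$ on deferral. With $\sigma=\alpha+\beta\pi_0$, these pairs form the polytope defined by the flow equations
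$$\sigma(V-\gamma PV)=(1-\gamma)\,\mathbb E_\rho[V]\quad\text{for all }V. \tag{F.1}$$
Over this polytope, consider the linear program
$$\text{maximize }\ (1-\gamma)\sigma(r)-\tau\sum_{s,a}\alpha(s,a)\qquad\text{subject to }\ \alpha\le\mathbf 1_E\,\sigma_\pi. \tag{F.2}$$

*Value.* Follow $\pi$ until it first proposes a pair outside $E$, and defer from that step onward. This policy is feasible for (F.2). If the switch occurs at time $T$, the loss against $\pi$ is at most $\mathbb E[\gamma^T]\le H\sigma_\pi(E^c)$. So an optimal solution $(\alpha,\beta)$, fixed from now on, satisfies
$$\sigma(r)\ge J(\pi)-H\sigma_\pi(E^c)-H\tau. \tag{F.3}$$

*Support.* By linear programming duality, the capacity constraints have multipliers $\nu(s,a)\ge0$ such that $(\alpha,\beta)$ maximizes
$$(1-\gamma)\sigma(r)-\sum_{s,a}(\tau+\nu(s,a))\,\alpha(s,a)$$
over the whole flow polytope. It is thus an optimal occupancy measure for the augmented MDP in which ordinary actions cost $\tau+\nu$. The optimal value function of that MDP satisfies
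$$V(s)=\max\Bigl\{Q(s,\pi_0),\ \max_a\bigl[Q(s,a)-\tau-\nu(s,a)\bigr]\Bigr\},\qquad Q=(1-\gamma)r+\gamma PV.$$
Deferral is free and the costs are nonnegative, so $Q(s,\pi_0)\le V(s)\le\max_aQ(s,a)$. By (V), $Q=Q^{\bar\pi}$ for a stationary policy $\bar\pi$ of the *original* MDP.

An optimal occupancy measure uses only actions that attain the maximum. Therefore
$$\alpha(s,a)>0\ \Longrightarrow\ Q(s,a)-Q(s,\pi_0)\ge\tau\ \Longrightarrow\ \operatorname{sp}Q^{\bar\pi}(s)\ge\tau. \tag{F.4}$$

*Weights.* Let $w=\alpha/\sigma_0$ on $E$ and $w=0$ elsewhere. Put $u^\circ=w-w(\cdot,\pi_0)$. Conditional centering does not increase the norm, so $\|u^\circ\|\le\|w\|\le C_\pi(E)$. This is (a).

Let $\bar\alpha(s)=\sum_a\alpha(s,a)$ and $d=\bar\alpha+\beta$. Then
$$u^\circ\sigma_0=\alpha-\bar\alpha\pi_0,\qquad\sigma=d\pi_0+u^\circ\sigma_0,$$
and $u^\circ$ is orthogonal to every function of the state. Applying (F.1) to $V^{\pi_0}$ gives
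$$(1-\gamma)(\sigma(r)-J(\pi_0))=\sigma(Q_0-V^{\pi_0})=\langle u^\circ,Q_0\rangle.$$
Together with (F.3), this is (b).

For an arbitrary state function $V'$, (F.1) gives
$$(d\pi_0)(V'-\gamma PV')=(1-\gamma)\,\mathbb E_\rho[V']+\langle u^\circ,\gamma PV'\rangle.$$
By (3.3), $m_{u^\circ}$ satisfies the same equations. Both measures depend on their argument only through its average under $\pi_0$. Moreover, the map $V'\mapsto(V'-\gamma PV')(\cdot,\pi_0)$ is onto. Hence $m_{u^\circ}=d\pi_0$.

Finally, let $N$ be as in (c). By (F.4), $\bar\alpha\le\mathbf 1_Nd$. For every $h$,
$$\langle u^\circ,h\rangle=\sum_{s,a}\alpha(s,a)\bigl(h(s,a)-h(s,\pi_0)\bigr)\le\sum_{s\in N}d(s)\Bigl(\max_ah(s,a)-h(s,\pi_0)\Bigr)=m_{u^\circ}(R_Nh).$$
This is (c). ∎

*Proof of Lemma 5.3.* Let $g_1(s)=g(s,\pi_0)\,\mathbf 1\{\operatorname{sp}Q^{\bar\pi}(s)\ge\omega\}\in[0,1]$. By (3.2),
$$m_u(g)\ge m_u(g_1)-\omega(1+H\|u\|). \tag{F.5}$$

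Consider the control problem with reward $-g_1$, in which actions are free on $N$ and follow $\pi_0$ elsewhere. Its optimal value $W\le0$ and $U=\gamma PW$ satisfy
$$W(s)=-g_1(s)+\begin{cases}\max_aU(s,a),&s\in N,\\ U(s,\pi_0),&s\notin N.\end{cases}$$
Thus $W-U$ and $R_NU-g_1$ have the same average under $\pi_0$ at every state. By (3.3) and $W\le0$,
$$m_u(R_NU)-m_u(g_1)=(1-\gamma)\,\mathbb E_\rho[W]+\langle u,U\rangle\le\langle u,U\rangle.$$

The function $W$ is the value of $-g_1$ under a stationary policy. Lemma 5.1 therefore gives $h\in\mathcal D$ with $\|U/H-h\|_\infty\le\omega$, whatever the set $N$ is. Using (3.2) once more,
$$m_u(g_1)\ge m_u(R_NU)-\langle u,U\rangle\ge H\bigl(m_u(R_Nh)-\langle u,h\rangle\bigr)-2H\omega(1+H\|u\|)-H\omega\|u\|.$$
The first term on the right is at least $-H\Delta(u,N)$. Combining this with (F.5) proves the lemma. ∎
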